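# Why Error Coding Improves Trees: Asymptotic Optimality in a Model with Many Classes and Weak Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging trees grown on random two-way groupings of the classes often gives a large improvement over a single tree. We explain this for greedy Gini trees in a model with $k\to\infty$ classes. The classes have random means, there are $d$ weak and conditionally independent binary features, $d$ is polynomially related to $k$, and each class has a fixed number of training points.

Every tree with $e^{o(d)}$ leaves then has accuracy at most $k^{-1+o(1)}$. Yet with a long enough random coding matrix, the error coding method and the Substitution method of James and Hastie are asymptotically as accurate as the best possible classifier, whose accuracy can tend to one. For Substitution this holds at every depth, including fully grown trees. For error coding it holds up to depth $c_0\log k$, for a small constant $c_0$. For fixed depth we also find the number of columns each method needs, up to a factor $k^{o(1)}$.

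## 1 Introduction

Error correcting output coding, or ECOC (Dietterich and Bakiri (1995)), builds a $k$ class classifier from two class classifiers. James and Hastie (1998) call such constructions *plug-in classification techniques* (PICTs). They studied the following two.

- Draw a $k$ by $B$ coding matrix of independent fair signs. Each column $z=(z_1,\dots,z_k)$ divides the classes into two super groups.
- For each column, give the training points of class $i$ the label $z_i$ and grow a tree.
- Drop the test point down each tree. Let $f$ be the mean label in its leaf, and let $w_i$ be the proportion of the leaf's training points that belong to class $i$.
- The *ECOC PICT* chooses the class with the largest average of $z_if$ over the columns. This is the same as L1 decoding.
- The *Substitution PICT* chooses the class with the largest average of $w_i$.

On simulated classes with random means they observed three things. Both PICTs beat a single tree. Their estimates are almost linearly related, with those from Substitution shrunk. Substitution needs fewer columns. Their explanation rested on the supposition that different columns give weakly correlated trees, so that averaging lowers variance.

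In this paper we prove all three observations in a high dimensional, binary analogue of that simulation. We also identify what the PICTs compute there. Within the depth ranges stated above, both reconstruct the optimal linear discriminant, with no asymptotic loss of efficiency. The trees search every feature at every node, and the same data are used for splitting and for estimation.

Most theory for output codes bounds the $k$ class error by the errors or regrets of the binary fits (Allwein, Schapire and Singer (2000), Langford and Beygelzimer (2005), Zhang and Scott (2025)). Such bounds need good binary fits, whereas our trees are individually almost useless. Papageorgiou et al. (2026) give sharp results for combinations of random hyperplanes.

Forests are known to beat trees when the splits ignore the training data (Breiman (2000), Arlot and Genuer (2014), Mei, Fan and Lv (2024)). The main consistency results for greedy splits (Scornet, Biau and Vert (2015), Chi et al. (2022), Klusowski and Tian (2024)) concern signals that one suitably stopped tree can already learn. Joly, Geurts and Wehenkel (2014) study a close relative of Substitution. We know of no earlier proof that an average of greedy trees attains the optimal accuracy where every tree of subexponential size fails.

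## 2 The Model

An observation from class $i$ has independent coordinates in $\{-1,1\}$ with means $\theta_{ia}=\sigma\zeta_{ia}$, $a=1,\dots,d$. The $\zeta_{ia}$ are independent draws from a fixed, bounded, symmetric law with variance one. The training set has $m$ points from each class, $n=km$ in all, with coordinates $x_{ja}$. The test point $X$ comes from a uniformly random class $G$. *Accuracy* is the probability of a correct classification, averaged over all of this randomness. Put

$$\delta=\sigma^2\sqrt{md},\qquad t_i=\frac1{\sqrt{md}}\sum_{a=1}^d\ \sum_{j\in\text{class }i}X_ax_{ja}.$$

**Assumption 1** *The numbers $m\ge1$ and $K\ge1$ are fixed, $k\to\infty$, $k^{1/K}\le d\le k^K$ and $\delta^2\le K\log k$.*

A tree splits each node on the nonconstant feature giving the largest decrease in Gini impurity. Ties are broken by independent uniform priorities, drawn afresh for each tree. A node is terminal if its two class labels agree, if no feature splits it, or if it has depth $h$. Taking $h=\infty$ gives fully grown trees.

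An event is *negligible* if its probability is $O(k^{-D})$ for every $D$. Following Erdős, Knowles and Yau (2013), we write $Y\prec y$, or $Y=O_\prec(y)$, if $\{|Y|>k^\varepsilon y\}$ is negligible for every $\varepsilon>0$. For polynomially bounded $Y$ and nonrandom $y\ge k^{-O(1)}$, this is equivalent to $\|Y\|_p\le k^{o(1)}y$ for all $p$. It is therefore preserved by conditional expectation. We discard negligible events inside expectations without comment. The letter $c$ denotes positive constants that depend only on $m$, $K$ and the law of $\zeta$.

We use the coupling of Zaitsev (1987), as stated by Berthet and Mason (2006, (1.1)). A sum $Y$ of independent centered vectors in $\mathbb R^N$, each of norm at most $\rho$, can be coupled with a centered Gaussian $Y'$ of the same covariance so that

$$\Pr(|Y-Y'|>x)\le C_1N^2\exp\{-C_2x/(N^2\rho)\},\tag{1}$$

where $C_1$ and $C_2$ are universal.

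### 2.1 The Best Possible Classifier

Let $\mathrm{Acc}^*$ be the greatest accuracy of any rule based on the training set and $X$.

**Theorem 1** *Under Assumption 1, $\mathrm{Acc}^*=\Phi(\delta-\sqrt{2\log k})+o(1)$, where $\Phi$ is the normal distribution function. Fix $\gamma>0$. Suppose that, outside a negligible event, a rule chooses a class with $t_i\ge\max_lt_l-k^{-\gamma}$. Then its accuracy is at least $(1-k^{-\gamma'})\mathrm{Acc}^*$ for some $\gamma'>0$ and all large $k$.*

So Assumption 1 with $K>2$ covers the whole transition from accuracy zero to accuracy one.

*Proof.* Represent feature $a$ by the vector $\xi_a\in\{-1,1\}^n$ with $\xi_a(j)=X_ax_{ja}$. Write $\xi[i]$ for the block of $\xi$ belonging to class $i$, and $S_i(\xi)$ for the sum of that block.

Let $P_0$ be the law under which $X$ is uniform and independent of the training set. Under $P_0$ the $\xi_a$ are independent with a common law $\nu$. Under $\nu$ the blocks are independent and symmetric, and a block equals $u$ with probability

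$$2^{-m}E\prod_j(1+\theta u_j)=2^{-m}(1+O(\sigma^2)).\tag{2}$$

Given the training set and $G=i$, the point $X$ has density $\Lambda_i=\prod_a(1+b(\xi_a[i]))$ with respect to $P_0$, where

$$b(u)=\frac{E\,\theta\prod_j(1+\theta u_j)}{E\prod_j(1+\theta u_j)}=\sigma^2\sum_ju_j+O(\sigma^4).$$

The function $b$ is odd, so $E_0\Lambda_i^2=(1+O(\sigma^4))^d=k^{O(1)}$. By Cauchy–Schwarz, **events that are negligible under $P_0$ are negligible under the true law.**

Since $\sigma^2\prec d^{-1/2}$, Taylor's formula and Hoeffding's inequality give

$$\log\Lambda_i=\delta t_i-\delta^2/2+O_\prec(d^{-1/2}).$$

The posterior is proportional to $\Lambda_i$, and $\mathrm{Acc}^*\ge1/k$. This proves the second claim.

Given $G$, the $t_i$ are independent and $t_G-\delta$ is asymptotically standard normal. By (1), the largest of the others is $\sqrt{2\log k}+o_P(1)$. Applying the second claim to $\arg\max_i t_i$ gives the first. ∎

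### 2.2 Single Trees and Short Coding Matrices

**Theorem 2** *Under Assumption 1, use the training set in any way to choose $B$ trees, each splitting on single coordinates and having at most $M$ leaves. Classify by any function of the training set and the leaves that $X$ reaches. If $B\log(Mk)=o(d)$, the accuracy is at most $k^{-1+o(1)}$.*

*Proof.* Condition on the training set. In any class, a leaf fixing more than $q$ coordinates has probability at most $(2/3)^q$. Choose $q=O(\log(Mk))$ with $BM(2/3)^q\le1/k$. Except with probability $1/k$, the rule then agrees with a rule $\hat G$ that adaptively reads at most $Bq=o(d)$ coordinates.

Fix $p>1$. Under $P_0$, the likelihood ratio of the coordinates read has $p$th moment at most $(1+O_p(\sigma^4))^{Bq}=k^{o(1)}$. By Hölder's inequality and concavity, the accuracy of $\hat G$ is at most

$$k^{-1+o(1)}\sum_iP_0(\hat G=i)^{1-1/p}\le k^{-1+1/p+o(1)}.$$

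Now let $p$ grow. ∎

The idea that a tree reads too few coordinates is known; see Tan, Agarwal and Yu (2022) and the "coordinate bottleneck" of arXiv:2612.41815. Our trees have at most $n$ leaves. So if $k\log k=o(d)$, every coding matrix with $O(k)$ columns fails under every decoder. This includes Hadamard matrices, whose rows are equidistant.

## 3 Why do the PICTs work?

### 3.1 The Limiting Classifiers

As $B\to\infty$, the two averages converge to $\mu_i=E_z(z_if)$ and $p_i=E_zw_i$. Here $E_z$ averages over the column and the priorities, with the data held fixed. The following is our main result.

**Theorem 3** *Under Assumption 1 there are $c,c_0>0$ such that the following hold for all $i$, outside a negligible event.*

*(a) For any depth $1\le h\le\infty$,*

$$kp_i=1+\frac{\bar\ell}{\sqrt{md}}\big(t_i+O(k^{-c})\big),$$

*where $\bar\ell\ge1-o(1)$ is the expected depth of the leaf of $X$ under $P_0$.*

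*(b) For $1\le h\le c_0\log k$,*

$$k\mu_i=\alpha+\frac{\beta}{\sqrt{md}}\big(t_i+O(k^{-c})\big),$$

*where $\alpha=1+o(1)$ and $\beta=(2+o(1))h\log d$ are nonrandom and do not depend on $i$.*

The proof is in Section 4. Combining the theorem with Theorem 1 gives the following.

**Corollary 1** *Under Assumption 1, and in the respective depth ranges of Theorem 3, both limiting PICTs have accuracy at least $(1-k^{-c})\mathrm{Acc}^*$. If also $\delta-\sqrt{2\log k}\to\infty$, their error rates tend to zero, while that of every tree with $e^{o(d)}$ leaves tends to one.*

For splits chosen without looking at the data, one would expect an expansion like (a). The difficulty is that a greedy search might favor some features. Even a constant factor of unevenness in the weights would destroy optimality. We show that the random column removes this preference, all the way down to the leaves.

In the range of (b), both estimates are linear in the same score, and the ratio of their slopes is

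$$\beta/\bar\ell=(2+o(1))\log d.$$

This is the counterpart, in our model, of the shrinkage that James and Hastie observed. ECOC uses the labels once to choose a split and again to evaluate it. The factor $2\log d$ is the cost of that search, in the sense of Tibshirani (2015).

### 3.2 How many columns are needed?

**Theorem 4** *Make Assumption 1 and fix $\varepsilon>0$. At any depth, Substitution has accuracy $(1-o(1))\mathrm{Acc}^*$ if $B\ge k^{1+\varepsilon}d$. For fixed finite $h$, the following hold.*

| PICT | Accuracy $o(1)$ if | Accuracy $(1-o(1))\mathrm{Acc}^*$ if |
|---|---|---|
| Substitution | $B\le k^{-\varepsilon}d$ | $B\ge k^{\varepsilon}d$ |
| ECOC | $B\le k^{1-\varepsilon}d$ | $B\ge k^{1+\varepsilon}d$ |

*Proof.* By Theorems 1 and 3, a Monte Carlo error $\prec k^{-\varepsilon/2}/(k\sqrt d)$ suffices for the positive claims. At any depth, $E_zw_i^2\le p_i\prec1/k$, so Bernstein's inequality gives an error $\prec(kB)^{-1/2}+1/B$. For fixed $h$, Lemma 1 below gives $w_i\prec1/k$ and $f\prec k^{-1/2}$. The errors are then $\prec1/(k\sqrt B)$ and $\prec(kB)^{-1/2}$ respectively.

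Theorem 2 gives the negative claim for Substitution, and also for ECOC when $B\le\sqrt d$. So suppose $\sqrt d<B\le k^{1-\varepsilon}d$, and condition on the data and $G$. Theorem 3 and Cauchy–Schwarz give

$$s^2:=E_zf^2\ge\Big(\sum_i\mu_i\Big)^2\Big/k=(1+o(1))/k.$$

Also $\mu_i-\mu_l\prec1/(k\sqrt d)$, so these differences are $o(s/\sqrt B)$. By Bessel's inequality, $\sum_l(E_zz_iz_lf^2)^2\le E_zf^4\prec s^4$ for each $i$.

Fix $J$, and take class $G$ together with $J-1$ random other classes. With probability tending to one, their variables $z_if/s$ have covariance matrix $I+o(1)$ and third absolute moments $\prec1$. By Lyapunov's theorem, their ECOC scores are asymptotically independent standard normals after a common shift and scaling. Class $G$ therefore wins with probability at most $1/J+o(1)$, and $J$ is arbitrary. ∎

### 3.3 Bias or variance?

James and Hastie attributed the improvement to lower variance. Kong and Dietterich (1995) argued from experiments that ECOC also corrects bias. We can separate the two effects by removing the training sample.

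**Theorem 5** *Let the $\zeta_{ia}$ be known fair signs, and let $k^{1/K}\le d\le k^K$. Redefine $\delta=\sigma\sqrt d$, and suppose $0<\delta^2\le K\log k$. Grow Gini trees of fixed depth $h\ge1$ on the true distribution. Then the limiting ECOC PICT attains at least $1-k^{-c}$ times the accuracy of the Bayes classifier, which is $\Phi(\delta-\sqrt{2\log k})+o(1)$. Every tree with $e^{o(d)}$ leaves has accuracy at most $k^{-1+o(1)}$.*

Here a single tree has no sampling variance to reduce, so the entire gain is a correction of bias. The proof is in Section 4.5.

## 4 Why is the average linear?

We work under $P_0$, which suffices by Section 2.1. We first show that every feature is used by only a small fraction of the trees. This removes the interactions between features. We then compute the additive part.

The Hoeffding decomposition has been applied to forests by decomposing over observations (Wager and Athey (2018)). We decompose over features. The link between instability and small fluctuations is in the spirit of Chatterjee (2014).

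### 4.1 The Path of the Test Point

A *pool* $\mathcal F$ is a set of $d-O(1)$ independent features with law $\nu$. Given a column and priorities, the test point follows a path $N_0\supset\dots\supset N_\ell$ of sets of training points. The set $N_{s+1}$ is the part of $N_s$ where the winning feature has $\xi(j)=1$.

Write $z(j)$ for the label of point $j$, and $\bar z_N,\bar\xi_N$ for means over $N$. The Gini rule maximizes $|\tilde U_N(\xi)|$, where

$$U_N(\xi)=|N|^{-1/2}\sum_{j\in N}(z(j)-\bar z_N)\xi(j),\qquad\tilde U_N(\xi)=\frac{U_N(\xi)}{\sqrt{1-\bar\xi_N^2}}.$$

Let $U_s=U_{N_s}$, and let $\tau_s$ be the winning value of $|\tilde U_{N_s}|$.

The *entry set* $A=A(\mathcal F)$ consists of the features that the path would use if they were added singly to the pool. Features carry their priorities, and $\nu(A)$ includes an average over the priority. Adding a feature outside $A$ changes neither the path nor $A$. Hence

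$$\text{the path uses exactly }I\subset\mathcal F\iff\text{the path grown from }I\text{ uses all of }I,\text{ and }(\mathcal F\setminus I)\cap A(I)=\emptyset.\tag{3}$$

Set

$$L'=\lceil0.6\log_2k\rceil,\qquad L=\lceil0.7\log_2k\rceil,\qquad\lambda=k^{-0.02}.$$

Call the levels $s<\min(h,L)$ *upper*. Let $A_s$ be the set of features that beat the winner at $N_s$. Let $C$ be the set of classes meeting $N_L$ if $h>L$, and let $C=\emptyset$ otherwise. Then $A$ is the union of the upper $A_s$ and a set determined by the priority and the blocks in $C$. Finally, let $\partial A$ be the set of $\xi$ with $\big||U_s(\xi)|-\tau_s\big|\le2\lambda$ for some upper $s$.

A *cell* of depth $s$ is the set of points on which $s$ specified, distinct features all equal one.

**Lemma 1** *(a) Uniformly over cells $N$ of depth $s\le L$ and other features $\xi$ of the pool,*

$$|N|=n2^{-s}(1+O_\prec(k^{-0.15})),\qquad\bar z_N,\ \bar\xi_N\prec|N|^{-1/2},\qquad U_N(\xi)\prec1.$$

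*(b) $\ell\prec1$ and $\nu(A)\prec1/d$.*

*(c) $e^{-\tau_s^2/2}\prec1/d$ at every upper level, and $\nu(\partial A)\prec\lambda/d$.*

*Proof.* (a) Each sum involved has independent, bounded class terms, with total variance $O(k2^{-s})$. There are $e^{O(\log^2k)}$ choices of features. Apply Bernstein's inequality and a union bound. In particular, upper nodes are not terminal.

(b) In the same way, all cells of depth $\lceil\log_2n\rceil$ have size $\prec1$. Every split removes a point, so $\ell\prec1$.

Next we use a compression argument (Floyd and Warmuth (1995)). Fix a small $\varepsilon$ and a set $I$ of at most $k^\varepsilon$ indices. By (3), the probability that the path uses exactly $I$ while $\nu(A)>k^{2\varepsilon}/d$ is at most $\exp(-k^{2\varepsilon}/2)$. There are only $\exp(O(k^\varepsilon\log k))$ such sets.

(c) For a fresh $\xi$, the variable $U_s(\xi)$ has variance $1+O(k^{-c})$ and class terms $O(k^{-0.15})$. By (1), it can be coupled to within $k^{-0.1}$ of a Gaussian. We have $\{|U_s|>\tau_s\}\subset A$ and $\tau_s\prec1$. So (b) and the lower bound for the normal tail give $e^{-\tau_s^2/2}\prec1/d$. The Gaussian density within $3\lambda$ of $\pm\tau_s$ is therefore $\prec1/d$, which gives the last claim. ∎

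### 4.2 Different Columns Give Different Trees

Small nodes admit no normal approximation. Instead we show that two paths have almost no classes in common by the time their nodes become small.

**Lemma 2** *Let $h>L$. Grow two paths with independent columns and priorities, on the same pool or on independent pools. For every $\varepsilon>0$, outside a negligible event, at most $\varepsilon\log_2k$ classes meet both nodes at level $L'$.*

*Proof.* We first bound the chance of any one path. Fix distinct features $a_0,\dots,a_{L'-1}$ with successive cells $N_s$, and put

$$y_s(l)=\sum_{j\in N_s\cap\text{class }l}\xi_{a_s}(j).$$

Then $\tilde U_{N_s}(\xi_{a_s})=\langle z,v_s\rangle$ for a vector $v_s\in\mathbb R^k$ that does not depend on $z$. By Lemma 1(a), $|v_s-y_s/\sqrt{n2^{-s}}|\prec k^{-0.15}$.

Sign symmetry gives $Ey_s(l)y_{s'}(l)=0$ for $s\ne s'$, and $Ey_s(l)^2=m2^{-s}(1+O(\sigma^2))$. For $s\le s'$, Bernstein's inequality puts $\langle y_s,y_{s'}\rangle$ within $O_\prec(\sqrt{k2^{-s'}})$ of its mean, uniformly over sequences. So, outside a negligible set of pools, the Gram matrix of the $v_s$ has norm at most $1+o(1)$ for every sequence.

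Condition on such a pool and fix a small $\eta>0$. The vector $Y=(\langle z,v_s\rangle)_s$ satisfies $E_ze^{\langle u,Y\rangle}\le e^{(1+o(1))|u|^2/2}$. Integrating over $u\sim N(0,(1-\eta)I)$ gives $E_ze^{(1-\eta)|Y|^2/2}\le(2/\eta)^{L'}$. Thus

$$\Pr{}_z\big(Y_s^2\ge2(1-\eta)\log d\text{ for all }s\big)\le(2d^{-1+2\eta}/\eta)^{L'}.$$

By Lemma 1(c), the sequence actually chosen satisfies these inequalities outside a negligible event.

We may assume $\varepsilon<1/K$. Put $q=\lceil\varepsilon\log_2k\rceil$. By Chernoff's bound, outside a negligible set of pools, every set $J$ of $q$ points from distinct classes has at most $2d2^{-q}$ features equal to one throughout $J$.

Now condition on the second path as well. The classes meeting its node contain $O(k^{0.4})$ points. Sum over sets $J$ of these points, and over sequences of features equal to one on $J$. The probability of $q$ shared classes is at most a negligible term plus

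$$O(k^{0.4})^q\,(2d2^{-q})^{L'}(2d^{-1+2\eta}/\eta)^{L'}\le O(k^{-0.2})^q\,(4d^{2\eta}/\eta)^{L'}.$$

For small enough $\eta$ this is $e^{-\Omega(\log^2k)}$. ∎

For each possible value $v$ of a block sum, define

$$W_v(\xi)=k^{-1/2}\sum_lz_l\Big(\frac{1\{S_l(\xi)=v\}}{\nu(S_1=v)}-1\Big).$$

Let $V(\xi)$ be the vector listing these and the upper $U_s(\xi)$.

**Lemma 3** *Fix $p$. Grow $p$ paths with independent columns and priorities, on one pool or on independent pools. Let $C_0$ be the set of classes lying in at least two of $C^{(1)},\dots,C^{(p)}$. Then $2^{|C_0|}\prec1$. Given the pools, columns and priorities, there are $\xi,\xi^{(1)},\dots,\xi^{(p)}$, each with law $\nu$, such that:*

*(i) $\xi^{(r)}=\xi$ on $C^{(r)}\cup C_0$, and the $\xi^{(r)}$ are independent given their blocks in $C_0$;*

*(ii) outside a negligible event, $|V^{(r)}(\xi)-V^{(r)}(\xi^{(r)})|\le\lambda$ for all $r$.*

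*Proof.* The bound on $C_0$ follows from Lemma 2. Each coordinate of $V^{(r)}$ is a sum of independent centered class terms. These are $O(k^{-0.15})$, and their squared sup norms have bounded sum.

Let $C_*=\bigcup_rC^{(r)}$, which has size $O(k^{0.3})$. The classes in $C_*\setminus C^{(r)}$ contribute $\prec k^{-0.1}$ to that sum of squares. For $W_v$, and for $U_s$ with $s<L'$, this follows from the size of $C_*$. For $s\ge L'$ it follows from Lemma 2. Their contribution to $V^{(r)}$ is therefore $\prec k^{-0.05}$.

Next let $Y$ be a coordinate of $V^{(r')}$ with $r'\ne r$, and let $N$ be a cell of the $r$th pool. Then

$$\mathrm{Cov}_\nu\Big(\sum_{j\in N}z^{(r)}(j)\xi(j),\,Y\Big)=\sum_lz^{(r)}_lc_l,$$

where $\sum c_l^2=O(1)$ and the $c_l$ do not depend on $z^{(r)}$. By Hoeffding's inequality this is $\prec1$, uniformly over cells of depth at most $L$. Also $\bar z_N\mathrm{Cov}_\nu(\sum_N\xi(j),Y)\prec1$ by Cauchy–Schwarz. Hence $\mathrm{Cov}_\nu(U_s^{(r)},Y)\prec k^{-0.15}$. The same argument covers $W_v^{(r)}$.

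Now delete the terms from $C_*$. Each deleted class lies outside $C^{(r)}$, outside $C^{(r')}$, or in $C_0$. By Cauchy–Schwarz, the cross covariances remain $\prec k^{-0.05}$.

Apply (1) to the joint vector of remaining terms, which has dimension $O(\log k)$. Apply it again to the version computed from $p$ independent features. The two Gaussians can be coupled to within $O_\prec(k^{-0.025})$, because $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|\le\|\Sigma-\tilde\Sigma\|^{1/2}$. Gluing these couplings defines all the features outside $C_*$.

On $C_*$, draw $\xi$ independently of this construction. Copy it to $\xi^{(r)}$ on $C^{(r)}\cup C_0$, and draw the remaining blocks afresh. Both claims follow. ∎

Give $\xi$ an independent priority in each tree, and give $\xi^{(r)}$ the priority that $\xi$ has in tree $r$. At upper levels $\tilde U-U\prec k^{-0.3}$. So, outside a negligible event,

$$\xi^{(r)}\notin\partial A^{(r)}\ \Longrightarrow\ \xi\text{ and }\xi^{(r)}\text{ agree on membership of }A^{(r)}\text{ and of each upper }A_s^{(r)}.\tag{4}$$

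By (2), each configuration on $C_0$ has probability at least $3^{-m|C_0|}$. So for any sets $D_r$ determined by the paths,

$$\Pr(\xi^{(r)}\in D_r\text{ for all }r\mid\text{paths})\le3^{mp|C_0|}\prod_r\nu(D_r).\tag{5}$$

Call a set $T$ of additional features *active* if it can be ordered so that each member lies in $A(\mathcal F\cup T')$ for some set $T'$ of its predecessors.

**Lemma 4** *If $T$ consists of a fixed number $q$ of fresh features, then $\Pr_z(T\text{ is active})\prec d^{-q}$.*

*Proof.* By (4), (5) and Lemma 1, a fresh feature lies in all $p$ entry sets of a common pool with conditional probability $\prec d^{-p}$.

There are boundedly many choices of the order and the sets $T'$, so fix one. The $p$th moment of the corresponding probability is the chance that the event occurs for $p$ independent columns. Revealing the members of $T$ in order bounds this by $k^{o(1)}d^{-pq}$. Since $p$ is arbitrary, the lemma follows. ∎

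The case $q=1$ is a precise form of the instability that James and Hastie supposed. Even with the data fixed, each feature appears on the path for at most a fraction $k^{o(1)}/d$ of the columns.

### 4.3 The Interactions

For Substitution put $\varphi_i=w_i$ and $\kappa=1$. For ECOC put $\varphi_i=z_if$ and $\kappa=2^{h/2}$, and assume $h\le L$. Let $\Psi=E_z\varphi_i$, a function of the $d$ features, and let $\Psi=\sum_T\Psi_T$ be its Hoeffding decomposition.

For a set $T$ of $q$ features, let $\mathcal F$ be the remaining ones. Define

$$D_T\varphi_i=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\varphi_i(\mathcal F\cup T'),\qquad g_i^T=E(D_T\varphi_i\mid\xi_a,\ a\in T).$$

Writing $E_a$ for integration over $\xi_a$, we have $\Psi_T=\prod_{a\in T}(1-E_a)g_i^T$.

If $T$ is not active, then $D_T\varphi_i=0$. To see this, take a maximal active subset $T_0$. No other member of $T$ lies in $A(\mathcal F\cup T')$ for any $T'\subset T_0$. The other members therefore never affect the path, and the alternating sum cancels.

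Let $\Gamma$ be the set of classes whose blocks agree with those of class $i$ in every member of $T$. For fixed $q$, it contains a positive proportion of the classes outside a negligible event. By symmetry $g_l^T=g_i^T$ for $l\in\Gamma$, so we may average over $\Gamma$. For Substitution we use $\sum_{l\in\Gamma}w_l\le1$. For ECOC we use $\sum_{l\in\Gamma}z_l\prec\sqrt k$ and $f\prec\kappa/\sqrt k$. In both cases Lemma 4 gives

$$g_i^T\prec\kappa\,d^{-q}/k.\tag{6}$$

Applying Burkholder's inequality $q$ times gives

$$\Big\|\sum_{|T|=q}\Psi_T\Big\|_p\le C_{p,q}\,d^{q/2}\max_T\|\Psi_T\|_p\prec\kappa\,d^{-q/2}/k.$$

For the high orders, fix $r$. Orthogonality and Lemma 4 give

$$\Big\|\sum_{|T|\ge r}\Psi_T\Big\|_2^2\le\sum_{|T|=r}\Big\|\prod_{a\in T}(1-E_a)\Psi\Big\|_2^2\le\sum_{|T|=r}\|E_zD_T\varphi_i\|_2^2\prec d^{-r}.$$

Given $D$, we can choose $r$ so that this tail exceeds $1/(kd)$ with probability $O(k^{-D})$. Writing $g_i(\xi_a)$ for $g_i^{\{a\}}$, we conclude that

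$$\Psi=E\Psi+\sum_{a=1}^d\big(g_i(\xi_a)-Eg_i\big)+O_\prec\big(\kappa/(kd)\big).\tag{7}$$

### 4.4 The Additive Part

Let $\mathcal F$ have $d-1$ features and let $\xi$ be the last one. The nodes $N_s$ and the set $A$ refer to $\mathcal F$. Put $A_s^*=A_s\setminus\bigcup_{r<s}A_r$ and $\bar z=\bar z_{N_0}$. We need the following functions of $\xi$:

$$H=1_A,\qquad H'=1_A\,\bar\xi_{N_\ell},\qquad H_v=(W_v+\sqrt k\,\bar z)\sum_{s<h}1_{A_s^*}\,U_s\sqrt{k/|N_s|}.$$

The last is used only for ECOC.

**Lemma 5** *The variances of $E(H\mid\xi)$ and $E(H'\mid\xi)$ are $\prec\lambda/d^2$. The variance of $E(H_v\mid\xi)$ is $\prec2^h\lambda/d^2$.*

*Proof.* Let $Q$ be any of $H$, $H'$ and $2^{-h/2}H_v$. The second moment of $E(Q\mid\xi)$ is $EQ^{(1)}(\xi)Q^{(2)}(\xi)$, computed with independent pools and columns. Apply Lemma 3. By (4),

$$Q^{(r)}(\xi)-Q^{(r)}(\xi^{(r)})\prec(1_{\partial A^{(r)}}+\lambda1_{A^{(r)}})(\xi^{(r)}).$$

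For $H'$, this uses the fact that the two leaf means agree if $h>L$ and are both $\prec k^{-0.15}$ otherwise. Each of the two terms on the left is also $\prec1_{A^{(r)}\cup\partial A^{(r)}}(\xi^{(r)})$. So by (5), replacing $\xi$ by $\xi^{(1)}$ and $\xi^{(2)}$ changes the second moment by $O_\prec(\lambda/d^2)$.

If $C_0$ is empty, these two features are independent given the paths. The sets $C^{(1)}$ and $C^{(2)}$ are independent and exchangeable, with expected size $O(k^{0.3})$. Hence $\Pr(C_0\ne\emptyset)=O(k^{-0.4})$. On that event, the conditional expectation of the product and the product of the conditional expectations are both $\prec d^{-2}$. The second moment is thus $(EQ)^2+O_\prec(\lambda/d^2)$. ∎

From now on let $v=S_i(\xi)$ and $\Gamma=\{l:S_l(\xi)=v\}$. The points of a class are exchangeable, so $g_l(\xi)=g_i(\xi)$ for $l\in\Gamma$.

*Proof of Theorem 3(a).* For a training point $j$, let $\omega_j=1\{j\in\text{leaf}\}/|\text{leaf}|$. Set

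$$y_j=E\big(1_A(\xi)\,\omega_j(\mathcal F\cup\{\xi\})\mid z,\xi\big),\qquad y_j'=E\big(1_A(\xi)\,\omega_j(\mathcal F)\mid z,\xi\big).$$

Then $g_i=E_z\sum_{j\in\text{class }i}(y_j-y_j')$.

Suppose that points $j$ and $j'$ have the same label and the same entry of $\xi$. Swapping them in every feature of $\mathcal F$ changes $\nu$ to a law $\nu'$, and the density ratio is $1+O(\sigma^2)$ by (2). The value of $y_{j'}$ under $\nu$ is the value of $y_j$ under $\nu'$.

The integrand in $y_j$ depends only on one path. By (3), the density of a path using the features $I\subset\mathcal F$ is

$$(1-\nu(\tilde A))^{d-1-|I|}\prod_{a\in I}\nu(\xi_a),$$

where $\tilde A$ is the entry set of that path. Passing to $\nu'$ multiplies this by $\exp\{O(\sigma^2)(|I|+d\nu(\tilde A))\}$. By Lemma 1(b), this factor is $1+O_\prec(d^{-1/2})$ under either law. So $y_{j'}=(1+O_\prec(d^{-1/2}))y_j$, up to a negligible additive term. The same holds for $y'$.

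Each of the four values of $(z(j),\xi(j))$ is taken by $(n/4)(1+O_\prec(k^{-1/2}))$ points. Each label is taken by a proportion $1/2+O_\prec(k^{-1/2})$ of the classes in $\Gamma$, and each such class has $(m\pm v)/2$ entries equal to $\pm1$. Therefore

$$\frac1{|\Gamma|}\sum_{l\in\Gamma}\ \sum_{j\in\text{class }l}y_j=\frac1k\sum_jy_j\Big(1+\frac vm\xi(j)+O_\prec(k^{-c})\Big),$$

and likewise for $y'$.

When $\xi$ is used, it equals one throughout the leaf. So $\sum y_j$, $\sum y_j\xi(j)$ and $\sum y'_j$ all equal $E(H\mid z,\xi)$, while $\sum y_j'\xi(j)=E(H'\mid z,\xi)$. Subtracting, averaging over $z$ and using Lemma 4 gives

$$g_i(\xi)=\frac v{mk}E(H-H'\mid\xi)+O_\prec\big(k^{-c}/(kd)\big).$$

Exchangeability of the features gives $EH=\bar\ell/d$. The set $A$ is invariant under $\xi\mapsto-\xi$, so $EH'=0$. By Lemma 5 and (6),

$$g_i(\xi)=\frac{\bar\ell\,S_i(\xi)/m+e(\xi)}{kd},\qquad\|e\|_2\le k^{-c},\quad e\prec1.\tag{8}$$

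For $p\ge4$, Rosenthal's inequality gives

$$\Big\|\sum_a(e(\xi_a)-Ee)\Big\|_p\le C_p\big(\sqrt d\,\|e\|_2+d^{1/p}\|e\|_p\big)\prec k^{-c}\sqrt d.$$

Insert this in (7), where $E\Psi=1/k$. Lemma 1(a) gives $\bar\ell\ge1-o(1)$, which completes the proof. ∎

*Proof of Theorem 3(b).* Splitting a node $N$ on a feature $\xi'$ changes the mean label by

$$\frac{U_N(\xi')}{\sqrt{|N|}\,(1+\bar\xi'_N)}=\frac{U_N(\xi')}{\sqrt{|N|}}+O_\prec(2^h/k).\tag{9}$$

If $\xi\in A_s^*$, the paths with and without $\xi$ agree down to $N_s$. The difference in $f$ is the increment from $\xi$, plus the later increments of the new path, minus the increments of the old path from level $s$ on.

Apart from the first, each of these increments comes from a winner belonging to $\mathcal F$. Negating that winner is a measure preserving involution. It fixes the path down to that node, fixes the event $\xi\in A_s^*$, and reverses the leading term in (9). So those leading terms have mean zero on this event, given $z$ and $\xi$.

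The mean of $z_l$ over $\Gamma$ is $k^{-1/2}(W_v+\sqrt k\,\bar z+O_\prec(k^{-1/2}))$. Averaging over $\Gamma$ therefore gives

$$g_i(\xi)=k^{-1}E(H_v\mid\xi)+O_\prec\big(2^hk^{-3/2}/d\big).\tag{10}$$

It remains to find $EH_v$ for each fixed $v$. The term containing $\bar z$ is odd in $\xi$, so it has mean zero.

For $r<s$, the correlation of $U_r$ and $U_s$ is $2^{-(s-r)/2}+o(1)$. Hence $\mathrm{Var}_\nu(U_r\pm U_s)\le7/2$. By (1) and Lemma 1(c),

$$\nu(|U_r|>\tau_r,\ |U_s|>\tau_s)\prec d^{-8/7}.$$

So $A_s^*$ differs from $\{|U_s|>\tau_s\}$ by a set of measure $\prec k^{-c}/d$.

The mean of an entry of $\xi$, given that its block sum is $v$, is $v/m$. It follows that

$$\mathrm{Cov}_\nu(W_v,U_s)=\frac vm\sqrt{|N_s|/k}\,(1-\bar z_{N_s}^2).$$

Use (1) to replace $(W_v,U_s)$ by a Gaussian pair, and regress the first coordinate on the second. Lemma 1(c) controls the error near $\pm\tau_s$. We obtain

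$$EH_v=\frac{v\beta}{md}+O(2^hk^{-c}/d),\qquad\beta:=d\sum_{s<h}E(U_s^21_{A_s^*}).$$

By exchangeability, $d\Pr(\xi\in A_s^*)=1-o(1)$. On this event $U_s^2\ge(2-o(1))\log d$, by Lemma 1(c). By (1), $dE(U_s^2;\,U_s^2>(2+\varepsilon)\log d)\to0$ for every $\varepsilon>0$. These estimates are uniform in $s$, so $\beta=(2+o(1))h\log d$.

Lemma 5, (6) and (10) now give (8) with $\beta$ in place of $\bar\ell$, and with both bounds on $e$ multiplied by $2^h$. If $c_0$ is small enough, this factor is absorbed in $k^{-c}$. Rosenthal's inequality and (7) then apply as before.

Finally, $\alpha=kE\mu_i=E(k\bar zf)$. By (9) and the same involution, this equals $Ek\bar z^2+O_\prec(2^hk^{-1/2})=1+o(1)$. ∎

### 4.5 Trees Grown on the True Distribution

*Proof of Theorem 5.* Put $\xi_a(i)=X_a\zeta_{ia}$ and $t_i=d^{-1/2}\sum_a\xi_a(i)$. Under $P_0$ these features are uniform, as in the case $m=1$. The proofs of Theorems 1 and 2 apply with $b(u)=\sigma u$, since $b^2\le K\log k/d$. It remains to show that $\mu_i$ is an increasing affine function of $t_i+O(k^{-c})$.

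A node is now a probability vector $\pi$ on the classes. Its entry $\pi_i$ is proportional to the product of $1+\sigma\xi(i)$ over the features already used, so $k\pi_i=1+O(\sigma)$. Let bars denote means under $\pi$, and put

$$U(\xi)=\sqrt k\sum_i\pi_i(z_i-\bar z_\pi)\xi(i).$$

The Gini rule maximizes $|U|/(1-\sigma^2\bar\xi_\pi^2)^{1/2}$ over the unused features. The increment in $f$ is $\sigma U/(\sqrt k(1+\sigma\bar\xi_\pi))$.

Property (3) still holds. Hoeffding's inequality gives $\bar z_\pi,\bar\xi_\pi\prec k^{-1/2}$ and $U\prec1$, uniformly over nodes. For a fresh feature, $U$ has independent terms $O(k^{-1/2})$ and variance $1+O(k^{-c})$. All levels are upper and $C$ is empty. These are the only inputs to Lemma 1(b,c) and Lemmas 3–5. Those results therefore hold with $|N|$ replaced by $k$, and with sums over $N$ replaced by sums with weights $k\pi_i$.

Take the bounded function $\varphi_i=z_i(f-\bar z)/\sigma$, where $\bar z$ is the mean label at the root. Then $\mu_i=1/k+\sigma E_z\varphi_i$. The increments of $(f-\bar z)/\sigma$ have the form of the right side of (9). So (6), (7) and (10) hold for this $\varphi_i$.

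Only the evaluation of $EH_v$ changes, because the $A_s$ are no longer nearly disjoint. Now $U_s(\xi)-U_0(\xi)\prec d^{-1/2}$ for a fresh $\xi$. The proof of Lemma 1(c) shows that $A$ differs from $\{|U_0|>\min_s\tau_s\}$ by a set of measure $\prec k^{-c}/d$. Gaussian regression of $W_v$ on $U_0$ gives

$$EH_v=vE(U_0^21_A)+O(k^{-c}/d).$$

Here $dE(U_0^21_A)\ge(2-o(1))h\log d$, by Lemma 1(c) and $dE\nu(A)=h-o(1)$. Lemma 5, Rosenthal's inequality and (7) give the required expansion. ∎

## 5 Conclusion

In the model studied here, the random coding matrix makes a greedy search spread its attention evenly over the features. Each tree sees very little of the test point, but their average is the optimal linear discriminant. A matrix with too few columns cannot achieve this, however well its rows are separated. The gain remains when there is no sampling variance at all.

Our results require conditionally independent binary features with weak, symmetric, random means, and they do not cover pruning. For Substitution they hold at every depth. For ECOC we have not treated depths beyond $c_0\log k$. Whether its slope $\beta$ stays positive for fully grown trees remains open.
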